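# How far does the empirical characteristic function of random plane motions remain consistent?

Claude

*Autonomous unpublished manuscript*

### Introduction, results, and discussion

Let $X_j(z)=u_jz+b_j$, $j=1,2,\dots$, be independent random motions of the complex plane with a common distribution $F$. Here $u_j$ lies on the unit circle $\mathbb T$ and $b_j\in\mathbb C$. On the group of motions the role of the exponentials is played by the unitary representations

$$(\pi_t(u,b)f)(w)=e^{it\,\mathrm{Re}(bw)}f(uw),\qquad f\in L^2(\mathbb T),\quad t\ge0 .$$

The characteristic function of $F$ and its empirical counterpart are the operators

$$C(t)=\mathbf E\,\pi_t(X_1),\qquad C_n(t)=\frac1n\sum_{j=1}^n\pi_t(X_j).$$

If $Y$ is a random point independent of $X_1$, then $C(t)$ carries the ordinary characteristic function of $Y$, restricted to the circle of radius $t$, into that of $X_1(Y)$. We ask up to what frequency the operator norm $\|C_n(t)-C(t)\|$ stays small.

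For observations in $\mathbb R^d$, CSÖRGŐ and TOTIK [3] proved almost sure uniform consistency on $|t|\le T_n$ whenever $\log T_n=o(n)$. Using Dirichlet's approximation theorem, they also showed that this condition is necessary for characteristic functions vanishing at infinity. Finite-sample bounds were given by SRIPERUMBUDUR and SZABÓ [16]. These results cover the case where $F$ is carried by the translations, since $C_n(t)$ is then multiplication by an ordinary empirical characteristic function.

Dirichlet's theorem also shows why the origin has to be left out of our problem. The operator $C_n(0)$ is diagonal, with entries $n^{-1}\sum_ju_j^k$, $k\in\mathbb Z$, so $\|C_n(0)-C(0)\|\ge1$ whenever $F$ has a density.

The operators $C(t)$ go back to the work of KAZHDAN [8] and GUIVARC'H [7] on random walks in the plane. For a fixed non-degenerate distribution, Guivarc'h showed that $\|C(t)\|\le1-c_t$ with some $c_t>0$. In dimensions $d\ge3$, LINDENSTRAUSS and VARJÚ [10] obtained a gap uniform in $t\ge1$, assuming a spectral gap for the rotation part. For recent local limit theorems in the plane, see DROGIN and HERNÁNDEZ [4]. On the sampling side, the standard bounds for finite groups, due to ALON and ROICHMAN [1] and SABATINI [14], require a sample size logarithmic in the size of the space. They are the analogues of the condition $\log T_n=o(n)$.

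We show that for motions with a density the interval of consistency is *doubly* exponential. Moreover, the error at every large frequency is asymptotically a non-random quantity which does not depend on $F$.

For a finitely supported probability distribution $p=(p_k)$ on $\mathbb Z$ put

$$h(p)=-\sum_kp_k\log p_k,\qquad \alpha(p)=\sum_k\sqrt{p_kp_{k+1}},$$

and for $\gamma\ge0$ define

$$\Lambda(\gamma)=\sup\Big\{\frac1m\sum_{i=1}^m\alpha(p^{(i)})\ :\ m\ge1,\ \ \frac1m\sum_{i=1}^mh(p^{(i)})\le\gamma\Big\}.$$

We shall see that $\Lambda$ is continuous, concave and nondecreasing, and that

$$\Lambda(0)=0,\qquad 0<\Lambda(\gamma)\le\sqrt{1-e^{-2\gamma}}\quad(\gamma>0),\qquad \Lambda(\infty):=\lim_{\gamma\to\infty}\Lambda(\gamma)=1. \tag{1}$$

**Theorem 1.** *If $F$ is absolutely continuous on $\mathbb T\times\mathbb C$ and $K_n\to\infty$, however slowly, then almost surely*

$$\lim_{n\to\infty}\ \sup_{t\ge K_n}\Big|\,\|C_n(t)-C(t)\|-\Lambda\Big(\frac{\log\log t}{n}\Big)\Big|=0 .$$

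*In particular, for $T_n\ge K_n$, the quantity $\sup_{K_n\le t\le T_n}\|C_n(t)-C(t)\|$ tends to zero, almost surely or in probability, if and only if $\log\log T_n=o(n)$.*

Thus, beyond the threshold, consistency fails at every frequency. This is quite unlike the scalar case, where the error at any prescribed frequency is of order at most $n^{-1/2}$ in probability.

The proof also shows that $\|C(t)\|\to0$ as $t\to\infty$. The next theorem therefore says that, on these long intervals, no choice of $n$ equally weighted motions approximates $C$ asymptotically better than a random sample.

**Theorem 2.** *For $\gamma,\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$, $K>0$ and $X_1,\dots,X_n$ are arbitrary motions, then $\|C_n(t)\|\ge\Lambda(\gamma)-\varepsilon$ for some $t$ with $K\le t\le K\exp(e^{\gamma n})$.*

The same function solves an extremal problem over finite fields. Let $X_j(x)=u_jx+b_j$, $1\le j\le n$, be affine bijections of $\mathbb F_q$. Let $\Pi\varphi=n^{-1}\sum_j\varphi\circ X_j^{-1}$ act on the functions on $\mathbb F_q$ with sum zero, and let $\lambda$ be the largest eigenvalue of $(\Pi+\Pi^*)/2$. This is the normalized second eigenvalue of the graph joining each $x$ to $X_1(x),\dots,X_n(x)$.

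**Theorem 3.** *Let $q=q_n\to\infty$ be prime powers with $(\log\log q_n)/n\to\gamma\in[0,\infty]$. Then the minimum of $\lambda$ over all choices of $X_1,\dots,X_n$ tends to $\Lambda(\gamma)$. If the maps are independent and uniformly distributed, then both $\lambda$ and $\|\Pi\|$ tend to $\Lambda(\gamma)$ in probability.*

That boundedly many one-dimensional affine maps cannot give expanders goes back to KLAWE [9]. LUBOTZKY and WEISS [12] traced such obstructions to amenability, and our deterministic lower bounds are in their spirit. Lower bounds of order $\log\log|G|$ on the number of elements needed in certain representations of finite groups $G$ were found by LOVETT, MOORE and RUSSELL [11] and by ZHAO [18]. The point of Theorem 3 is the exact value of the limit, and the fact that random maps attain the optimum.

Theorem 1 concerns doubly exponentially many essentially different representations at once, so exceptional probabilities of order $e^{-cn}$ are of no use. We proceed in three steps. First we reduce $C_n(t)$ to a family of matrices on a box in $\mathbb Z^n$, indexed by $w\in\mathbb T$. Next we compare these with a matrix having independent phases, which gives the sharp bound outside a set of $w$ of measure $t^{-\delta}$. Finally we remove the exceptional set by leaving out a bounded number of observations. Their rotations are independent of the exceptional set formed from the remaining ones, and they scatter it.

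Several ingredients are borrowed. The use of Dirichlet's principle and the splitting of the sample come from [3]. Lemma 1 is a lattice analogue of the Faber–Krahn inequalities on the cube of FRIEDMAN and TILLICH [6] and SAMORODNITSKY [15]. Separating large from small coordinates, as in Lemma 2, follows the idea of Kahn and Szemerédi in [5]. Comparison of traces under limited independence is familiar from derandomization; see [13].

We obtain no rate of convergence in Theorem 1, and we do not treat singular $F$. The method uses the commutativity of plane rotations, and gives nothing for motions of $\mathbb R^d$ with $d\ge3$.

### Proofs

**The function $\Lambda$.** Monotonicity is clear. Two admissible families can be repeated until they have equal length and then joined. Hence $\Lambda$ is midpoint concave and, being monotone, concave. By the Cauchy–Schwarz inequality,

$$2e^{-h(p)}\le2\max_kp_k\le\sum_k|p_k-p_{k+1}|\le\sqrt{(2-2\alpha(p))(2+2\alpha(p))}.$$

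So $\alpha(p)\le(1-e^{-2h(p)})^{1/2}$. The right side is concave and increasing in $h(p)$, which gives the upper bound in (1) and continuity at $0$. The uniform distribution on $R$ consecutive integers shows that $\Lambda(\log R)\ge1-1/R$. Together with concavity this gives the rest of (1).

**Theorem 1.** In order to prepare for Theorem 3, we treat two models together.

* In the *plane model*, $(u_j,b_j)$ is uniform on $\mathbb T\times\{|b|\le1\}$, $U=\mathbb T$, and $\chi(z)=e^{it\,\mathrm{Re}\,z}$.
* In the *finite model*, $(u_j,b_j)$ is uniform on $\mathbb F_q^*\times\mathbb F_q$, $U=\mathbb F_q^*$, and $\chi$ is a non-trivial additive character. The parameter $t$ takes only the value $q$.

In both models $dw$ and $|\cdot|$ denote the invariant probability measure on $U$, and

$$(W_jf)(w)=\chi(b_jw)f(u_jw),\qquad C_n=C_n(t)=\frac1n\sum_{j=1}^nW_j .$$

The meaning of "large $n$" will never depend on $t$ or $q$.

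**Proposition.** *Let $\gamma,\varepsilon>0$. For large $n$, the following hold with probability at least $1-e^{-n^2}$.*

(i) *In either model, $\|C_n(t)\|\le\Lambda(\gamma)+\varepsilon$ for all $t$ with $n^3\le\log t\le e^{\gamma n}$.*

(ii) *In the plane model, $\|C_n(t)\|\ge\Lambda(\gamma)-\varepsilon$ for all $t$ with $\log t\ge e^{\gamma n}$.*

We first deduce the theorem. We claim that for all $\gamma,\varepsilon>0$ there is a constant $K$ such that, almost surely for large $n$,

$$\|C_n(t)\|\le\Lambda(\gamma)+\varepsilon\qquad\text{if } K\le t\le\exp(e^{\gamma n}), \tag{2}$$

$$\|C_n(t)\|\ge\Lambda(\gamma)-\varepsilon\qquad\text{if } t\ge\exp(e^{\gamma n}). \tag{3}$$

Suppose first that $F$ has a bounded density with respect to the distribution of the plane model. The joint density of $n$ observations is then at most $e^{O(n)}$. So the Proposition holds for $F$ with exceptional probability $e^{-n^2/2}$. The Borel–Cantelli lemma gives (3), and gives (2) for $\log t\ge n^3$.

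Now let $m_0^4\le\log t<n^3$, where $m_0$ is a large constant, and put $m=\lfloor(\log t)^{1/4}\rfloor$. Then

$$m_0\le m\le n^{3/4},\qquad m^3\le\log t\le e^{\gamma m}. \tag{4}$$

Form $\nu=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. The probability that (i), for sample size $m$, fails in more than $\varepsilon\nu$ blocks is at most

$$2^\nu e^{-\varepsilon\nu m^2/2}\le e^{-\nu m}\le e^{-n/2}.$$

This is summable over $m\le n$ and $n$. Hence, almost surely for large $n$, the triangle inequality gives $\|C_n(t)\|\le\Lambda(\gamma)+2\varepsilon+n^{-1/4}$ for all these $t$. Since $\varepsilon$ is arbitrary, (2) follows.

For a general absolutely continuous $F$, fix a small $\eta>0$. Choose $\rho\ge1$ so that the set where both $|b|$ and the density are at most $\rho$ has probability greater than $1-\eta$. The observations falling in this set, with $b_j$ divided by $\rho$, form an independent sequence of the kind just treated. Let $C'_m$ be its empirical characteristic function, and let $n'$ be the number of such observations among the first $n$. Almost surely for large $n$,

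$$(1-\eta)n\le n'\le n,\qquad \sup_t\|C_n(t)-C'_{n'}(\rho t)\|\le2\eta .$$

Apply (3) to $C'$ with parameter $\gamma$, and (2) with parameter $\gamma/(1-2\eta)$. Since $\Lambda$ is continuous and $\eta$ is arbitrary, the claim follows for $F$.

Choose $0<\gamma_1<\dots<\gamma_k$ so that consecutive terms of $0,\Lambda(\gamma_1),\dots,\Lambda(\gamma_k),1$ differ by at most $\varepsilon$. Applying (2) and (3) to each $\gamma_i$, we find a constant $K\ge e$ such that, almost surely for large $n$,

$$\sup_{t\ge K}\Big|\,\|C_n(t)\|-\Lambda\Big(\frac{\log\log t}n\Big)\Big|\le2\varepsilon .$$

For fixed $t\ge K$, Fatou's lemma now gives $\|C(t)\|\le\limsup_n\mathbf E\|C_n(t)\|\le2\varepsilon$. This proves the first assertion of Theorem 1. The second follows from it by (1) and the monotonicity of $\Lambda$.

The proof of the Proposition needs three lemmas. Let $e_1,\dots,e_n$ be the basis vectors of $\mathbb Z^n$, and define $S$ on $\ell^2(\mathbb Z^n)$ by

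$$(Sg)(k)=\frac1n\sum_{j=1}^ng(k+e_j).$$

**Lemma 1.** *Let $\gamma,\varepsilon>0$.*

(a) *For large $n$, every $g$ supported on at most $e^{\gamma n}$ points satisfies $\|Sg\|\le(\Lambda(\gamma)+\varepsilon)\|g\|$.*

(b) *There are $\gamma'<\gamma$ and $R_0$ such that, for large $n$, some unit vector $g\ge0$ supported on at most $e^{\gamma'n}$ points of $\{0,\dots,R_0-1\}^n$ satisfies $\langle Sg,g\rangle\ge\Lambda(\gamma)-\varepsilon$.*

*Proof.* Let $G\ge0$ be a unit vector supported on $N$ points, and let $(Y_1,\dots,Y_n)$ have distribution $G^2$. Write $\mu_j$ for the conditional distribution of $Y_j$ given $Y_1,\dots,Y_{j-1}$. The Cauchy–Schwarz inequality in the last $n-j$ coordinates gives

$$\sum_kG(k)G(k+e_j)\le\mathbf E\,\alpha(\mu_j)\le\mathbf E\,\Lambda(h(\mu_j)).$$

By the chain rule for entropy, $\sum_j\mathbf E\,h(\mu_j)\le\log N$. Jensen's inequality therefore yields

$$\langle SG,G\rangle\le\Lambda(n^{-1}\log N). \tag{5}$$

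In (a) we may assume that $g\ge0$ and $\|g\|=1$. The operator $S$ is normal, so $\|S^ig\|^2\le\|S^{i+1}g\|\,\|S^{i-1}g\|$. Consequently the unit vectors $g_i=S^ig/\|S^ig\|$ satisfy

$$\langle Sg_i,g_{i+1}\rangle=\frac{\|S^{i+1}g\|}{\|S^ig\|}\ge\|Sg\|.$$

Put $G=(L^{-1}\sum_{i=0}^{L-1}g_i^2)^{1/2}$. By the Cauchy–Schwarz inequality,

$$G(k+e_j)G(k)\ge\frac1L\sum_{i=0}^{L-2}g_i(k+e_j)g_{i+1}(k),$$

whence $\langle SG,G\rangle\ge(1-1/L)\|Sg\|$. The support of $G$ has at most $Ln^Le^{\gamma n}$ points. Taking $L$ large and then $n$ large, we obtain (a) from (5).

For (b), use continuity to choose $\gamma'<\gamma$ and $p^{(1)},\dots,p^{(m)}$ such that the mean of the $h(p^{(i)})$ is less than $\gamma'$ and the mean of the $\alpha(p^{(i)})$ exceeds $\Lambda(\gamma)-\varepsilon$. After translation, these distributions are all supported in some $\{0,\dots,R_0-1\}$. Let $g_0\ge0$ be such that $g_0^2$ is the product of $n$ of them, taken cyclically. Then $\langle Sg_0,g_0\rangle$ tends to the mean of the $\alpha(p^{(i)})$.

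The set $\{g_0^2\ge e^{-\gamma'n}\}$ has at most $e^{\gamma'n}$ points, and its $g_0^2$-measure tends to $1$ by the law of large numbers. Restrict $g_0$ to this set and normalize. ∎

Fix an integer $R\ge2$ and let $Q=\{0,\dots,R-1\}^n$. Call $(k,j)$ an *edge* if $k$ and $k+e_j$ both lie in $Q$. Given complex numbers $\zeta=(\zeta_{k,j})$ on the edges, let $H(\zeta)$ be the $Q\times Q$ matrix with entry $\zeta_{k,j}/n$ in position $(k,k+e_j)$ and zeros elsewhere. It is an average of $n$ weighted shifts, so

$$\|H(\zeta)\|\le\max|\zeta_{k,j}|. \tag{6}$$

Let $\widetilde H$ be the matrix $H(\zeta)$ in which the $\zeta_{k,j}$ are independent and uniform on the range of $\chi$. These variables have modulus one and mean zero.

**Lemma 2.** *Let $\gamma>0$ and $0<\varepsilon<1$. For large $n$ and all $1\le\ell\le e^{\gamma n}$,*

$$\mathbf E\|\widetilde H\|^{2\ell}\le2(\Lambda(\gamma)+\varepsilon)^{2\ell}.$$

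*Proof.* We use two known facts, in which $c$ and $c'$ are positive absolute constants.

First, suppose a $d\times d$ matrix has independent centred entries of modulus at most $1$, and in each row and column all but $n$ entries vanish identically. Then its expected norm is at most $c(\sqrt n+\sqrt{\log d})$. This is the bound of BANDEIRA and VAN HANDEL [2, Theorem 3.1], transferred from Gaussian to bounded entries by symmetrization and contraction.

Second, let $\Phi$ be a convex function of independent complex variables of modulus at most $1$, with Euclidean Lipschitz constant $L$. Then Talagrand's inequality [17, Theorem 2.1.13] gives $\mathbf P\{\Phi>\mathbf E\Phi+x\}\le c\exp(-c'x^2/L^2)$ for $x>0$.

Put $N=e^{\gamma n}$ and

$$\Phi(\zeta)=\sup\{\|H(\zeta)f\|:\ \|f\|\le1,\ \|f\|_\infty\le N^{-1/2}\}.$$

A unit vector has at most $N$ coordinates of modulus greater than $N^{-1/2}$. To the part $f_1$ formed by these coordinates we apply the pointwise bound $|\widetilde Hf_1|\le S|f_1|$ and Lemma 1(a). For large $n$ this gives

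$$\|\widetilde H\|\le\Lambda(\gamma)+\varepsilon/3+\Phi(\zeta).$$

By the first fact, $\mathbf E\Phi\le\mathbf E\|\widetilde H\|\le c(1+\sqrt{\log R})/\sqrt n\le\varepsilon/3$.

The function $\Phi$ is a seminorm. The Cauchy–Schwarz inequality in each row gives $\Phi(\zeta)^2\le(nN)^{-1}\sum|\zeta_{k,j}|^2$ for every $\zeta$, so its Lipschitz constant is at most $(nN)^{-1/2}$. Therefore, for large $n$,

$$\mathbf P\{\|\widetilde H\|>\Lambda(\gamma)+\varepsilon\}\le c\exp(-c'\varepsilon^2nN/9)\le\varepsilon^{2N}\le\varepsilon^{2\ell}.$$

Since $\|\widetilde H\|\le1$, the lemma follows. ∎

We now return to the sample. Write $u^k=u_1^{k_1}\cdots u_n^{k_n}$. For $w\in U$, let $H_w$ be the matrix $H(\zeta)$ with $\zeta_{k,j}=\chi(wb_ju^k)$. Put $s=1/(2R)$.

**Lemma 3.** *There is a constant $c_1=c_1(R)$ such that for all $n,\ell\ge1$, with probability at least $1-c_1^ne^{-\ell}$,*

$$\Big|\int_U\operatorname{tr}(H_w^*H_w)^\ell\,dw-\mathbf E\operatorname{tr}(\widetilde H^*\widetilde H)^\ell\Big|\le e^\ell t^{-s}.$$

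*In the plane model this holds for all $t>0$ simultaneously.*

*Proof.* For unimodular $\zeta$, the trace of $(H(\zeta)^*H(\zeta))^\ell$ is a sum of at most $R^nn^{2\ell}$ terms of the form $n^{-2\ell}\prod\zeta_{k,j}^{m_{k,j}}$, with integer exponents. For $H_w$ the product equals $\chi(w\Psi)$, where

$$\Psi=\sum_{(k,j)}m_{k,j}\,b_ju^k .$$

Distinct edges give distinct monomials in the $2n$ variables $u_j,b_j$. If $\Psi$ is the zero polynomial over the field in question, then the product equals $1$ both for $H_w$ and for $\widetilde H$. Otherwise its expectation for $\widetilde H$ is zero, and we must estimate $\int\chi(w\Psi)\,dw$.

In the plane model this integral is the value at $t|\Psi|$ of the Bessel function of order zero. Its modulus is at most

$$\min\{1,(t|\Psi|)^{-1/2}\}\le t^{-s}|\Psi|^{-s}.$$

Choose $c_0\ge1$ so that $\mathbf E|Z-a|^{-1/2}\le c_0$ for all $a\in\mathbb C$, whether $Z$ is uniform on the unit circle or on the unit disc. Let $\psi$ be a polynomial in one variable, of degree at most $R$ and with leading coefficient $\beta$. Factorization and Hölder's inequality give $\mathbf E|\psi(Z)|^{-s}\le c_0|\beta|^{-s}$. Apply this to the $2n$ variables of $\Psi$ in turn. The last leading coefficient is a non-zero integer, so $\mathbf E|\Psi|^{-s}\le c_0^{2n}$.

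In the finite model the integral is $1$ if the value of $\Psi$ is zero, and $-1/(q-1)$ otherwise. Counting roots one variable at a time shows that the value is zero with probability at most $2nR/(q-1)$. So the expected modulus of the integral is at most $(2nR+1)/(q-1)\le(6R)^nq^{-s}$.

In both models, the difference in the lemma is thus at most $t^{-s}Z_\ell$, where $\mathbf EZ_\ell\le c_1^n$. In the plane model $Z_\ell$ does not depend on $t$. Markov's inequality completes the proof. ∎

*Proof of the Proposition.* Assume $\varepsilon\le1/2$ and write $\Lambda=\Lambda(\gamma)$. Fix an integer $R\ge\max(R_0,1+1/\varepsilon)$, with $R_0$ from Lemma 1(b), and put

$$\kappa=\frac{s}{2\log(e/\varepsilon^2)},\qquad\delta=\frac{\varepsilon\kappa}2 .$$

For large $n$, outside an event of probability $e^{-\kappa n^3/2}$, the estimate of Lemma 3 holds for all $\ell\ge\lfloor\kappa n^3\rfloor$. By the choice of $\kappa$, it then gives

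$$\Big|\int_U\operatorname{tr}(H_w^*H_w)^\ell dw-\mathbf E\operatorname{tr}(\widetilde H^*\widetilde H)^\ell\Big|\le\varepsilon^{2\ell}t^{-s/2}\qquad\text{if }\lfloor\kappa n^3\rfloor\le\ell\le\kappa\log t. \tag{7}$$

*Step 1: the bound outside a small set.* Define

$$B=\{w:\|H_w\|>\Lambda+3\varepsilon\},\qquad B^+=\{w:\|H_w\|>\Lambda+2\varepsilon\},$$

$$D=\bigcup_{k\in Q}Bu^k,\qquad D^+=\bigcup_{k\in Q}B^+u^k .$$

Clearly $D\subset D^+$. In the plane model (6) gives $\|H_w-H_{w'}\|\le t|w-w'|$, so

$$w\in D,\ \ |w'-w|\le\varepsilon/t\quad\Longrightarrow\quad w'\in D^+. \tag{8}$$

For $f\in L^2(U)$ define vectors $f_w(k)=R^{-n/2}f(wu^k)$, $k\in Q$. There are $R^{n-1}(R-1)$ edges in each direction, so the invariance of $dw$ gives

$$\int\|f_w\|^2dw=\|f\|^2,\qquad\int\langle H_wf_w,v_w\rangle\,dw=\Big(1-\frac1R\Big)\langle C_nf,v\rangle$$

for all $f,v\in L^2(U)$. If $f$ vanishes on $D$, then $f_w=0$ for $w\in B$. Writing $1_E$ also for multiplication by the indicator of $E$, we conclude that

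$$\|C_n1_{U\setminus D}\|\le(\Lambda+3\varepsilon)(1+\varepsilon)\le\Lambda+6\varepsilon. \tag{9}$$

Suppose that (7) holds and $n^3\le\log t\le e^{\gamma n}$. Take $\ell=\lfloor\kappa\log t\rfloor$. Markov's inequality and Lemma 2 yield

$$|B^+|\le\frac{2R^n(\Lambda+\varepsilon)^{2\ell}+\varepsilon^{2\ell}t^{-s/2}}{(\Lambda+2\varepsilon)^{2\ell}}\le2R^ne^{-\varepsilon\ell}+t^{-s/2}.$$

Here $R^n=t^{o(1)}$, and $|D^+|\le R^n|B^+|$. So for large $n$, with probability at least $1-e^{-\kappa n^3/2}$,

$$|D^+|\le t^{-\delta}\qquad\text{for all $t$ with }n^3\le\log t\le e^{\gamma n}. \tag{10}$$

*Step 2: scattering the exceptional set.* Put $r=\lceil4/\delta\rceil$ and fix an integer $M$ with

$$\sqrt{r/M}+1/\sqrt M\le\varepsilon^2 .$$

In this step and the next, $t$ is restricted to the range

$$n^3\le\log t\le e^{\gamma(n-M)}. \tag{11}$$

For each $J\subset\{1,\dots,n\}$ with $M$ elements, let $D_J$ and $D_J^+$ be the sets of Step 1 formed from the $n-M$ observations with indices outside $J$. By (9), for large $n$,

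$$\|C_n1_{U\setminus D_J}\|\le\Lambda+6\varepsilon+M/n\le\Lambda+7\varepsilon. \tag{12}$$

Call the pair $(t,J)$ *crowded* if there is a $w\in U$ such that $u_jw\in D_J$ for at least $r$ indices $j\in J$. In that case the set

$$V=\{w\in U:\ u_jw\in D_J^+\text{ for at least $r$ indices }j\in J\}$$

has measure at least $\varepsilon/(\pi t)$. In the plane model this follows from (8). In the finite model it holds because $V$ is non-empty.

Condition on the observations outside $J$, and suppose that $|D_J^+|\le t^{-\delta}$. For each $w$, the points $u_jw$, $j\in J$, are independent and uniform on $U$. Hence the conditional expectation of $|V|$ is at most $2^Mt^{-\delta r}\le2^Mt^{-4}$. The conditional probability that $(t,J)$ is crowded is therefore at most $2^M\pi\varepsilon^{-1}t^{-3}$.

In the plane model, let $t$ run through those points $e^{n^3}+i\varepsilon$, $i=0,1,\dots$, which satisfy (11). In the finite model take $t=q$, if it satisfies (11). By (10), the probability that some pair $(t,J)$ with such a $t$ is crowded is at most

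$$n^M\Big(e^{-\kappa(n-M)^3/2}+O\big(e^{-2n^3}\big)\Big)\le\tfrac12e^{-n^2}.$$

*Step 3: proof of* (i). Fix a $t$ for which no pair $(t,J)$ is crowded, and let $v\in L^2(U)$ be a unit vector. Put $C_J=M^{-1}\sum_{j\in J}W_j$.

If $J$ is chosen uniformly at random, then $C_J^*v$ is the mean of a sample drawn without replacement from the unit vectors $W_j^*v$. Its mean square distance from $C_n^*v$ is at most $1/M$. So we can fix a $J$ with $\|C_J^*v-C_n^*v\|\le1/\sqrt M$. Since $(t,J)$ is not crowded,

$$\|1_{D_J}C_J^*v\|^2\le\frac1M\sum_{j\in J}\|1_{D_J}W_j^*v\|^2=\frac1M\int\sum_{j\in J}1_{D_J}(u_jw)\,|v(w)|^2dw\le\frac rM .$$

It follows that $\|1_{D_J}C_n^*v\|\le\varepsilon^2$. Splitting $C_n^*v$ into its parts on and off $D_J$ and using (12), we get

$$\|C_nC_n^*v\|\le(\Lambda+7\varepsilon)\|C_n\|+\varepsilon^2 .$$

The supremum of the left side over $v$ is $\|C_n\|^2$, so $\|C_n\|\le\Lambda+8\varepsilon$.

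In the plane model $\|C_n(t)-C_n(t')\|\le|t-t'|$, so the bound $\Lambda(\gamma)+9\varepsilon$ holds throughout (11). For any $\gamma_0<\gamma$ and large $n$, this range contains $n^3\le\log t\le e^{\gamma_0n}$. As $\gamma$ and $\varepsilon$ are arbitrary and $\Lambda$ is continuous, (i) follows, with exceptional probability at most $\frac12e^{-n^2}$.

*Step 4: proof of* (ii). Almost surely the points $u^k$, $k\in\mathbb Z^n$, are distinct. Given $w\in\mathbb T$ and a short arc $I$ around it, the map

$$x\mapsto f_x=|I|^{-1/2}\sum_{k\in Q}x_k1_{Iu^k}$$

is then an isometry from $\mathbb C^Q$ into $L^2(\mathbb T)$. Moreover $\langle C_nf_x,f_y\rangle\to\langle H_wx,y\rangle$ as $I$ shrinks to $w$. Hence

$$\|C_n(t)\|\ge\max_w\|H_w\|\qquad\text{for every }t. \tag{13}$$

We shall show that $\|C_n(t)\|\ge\Lambda-3\varepsilon$, and may assume $\Lambda>3\varepsilon$. Take $g$ and $\gamma'$ from Lemma 1(b). Let $\eta>0$ be the probability that a uniform point of $\mathbb T$ has real part at least $1-\varepsilon$.

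With probability at least $\eta^{ne^{\gamma'n}}$, all phases of $\widetilde H$ on edges starting in the support of $g$ have real part at least $1-\varepsilon$. In that case

$$\|\widetilde H\|\ge\mathrm{Re}\langle\widetilde Hg,g\rangle\ge(1-\varepsilon)\langle Sg,g\rangle\ge\Lambda-2\varepsilon .$$

Apply (7) with $\ell=\lfloor\kappa e^{\gamma n}\rfloor$. For all $t$ with $\log t\ge e^{\gamma n}$ we obtain

$$R^n\max_w\|H_w\|^{2\ell}\ge\eta^{ne^{\gamma'n}}(\Lambda-2\varepsilon)^{2\ell}-\varepsilon^{2\ell}.$$

Both $n$ and $ne^{\gamma'n}$ are $o(\ell)$. Taking roots and using (13), we get $\|C_n(t)\|\ge\Lambda-3\varepsilon$ for all these $t$, once $n$ is large. The exceptional probability is at most $e^{-\kappa n^3/2}\le\frac12e^{-n^2}$. This proves the Proposition, and with it Theorem 1. ∎

**Theorem 2.** We may assume $\varepsilon<1$. Take $g$ and $\gamma'$ from Lemma 1(b), and let $\Sigma$ be the support of $g$. Fix an integer $L\ge4$ with $\cos(2\pi/L)>1-\varepsilon$, and put $N=L^{n\,\#\Sigma}$. Since $\gamma'<\gamma$, we have $N<\exp(e^{\gamma n})$ for large $n$.

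Divide the circle into $L$ equal arcs. Consider the $N+1$ vectors

$$\big(e^{i\tau\,\mathrm{Re}(b_ju^k)}\big)_{k\in\Sigma,\ j\le n},\qquad\tau=0,K,\dots,NK.$$

By Dirichlet's principle, two of them have all their corresponding coordinates in the same arcs. Let $t\in[K,NK]$ be the difference of the two values of $\tau$, and put $\chi(z)=e^{it\,\mathrm{Re}\,z}$. For a sufficiently short arc $I$ around $1$,

$$\mathrm{Re}\,\chi(wb_ju^k)\ge1-\varepsilon\qquad(w\in I,\ k\in\Sigma,\ j\le n). \tag{14}$$

The arcs $Iu^k$ may now overlap, so we use the unit vector

$$f=\Big(\frac1{|I|}\sum_kg(k)^2\,1_{Iu^k}\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$f(u_jw)f(w)\ge\frac1{|I|}\sum_kg(k+e_j)g(k)1_{Iu^k}(w).$$

By (14), $\mathrm{Re}\,\chi(b_jw)\ge1-\varepsilon$ wherever $f(w)\ne0$. Therefore

$$\mathrm{Re}\langle C_nf,f\rangle\ge(1-\varepsilon)\langle Sg,g\rangle\ge\Lambda(\gamma)-2\varepsilon. \tag{15}$$

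Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Theorem 3.** The Fourier transform $\hat\varphi(w)=\sum_x\varphi(x)\chi(xw)$ is, up to a constant factor, an isometry from the functions with sum zero onto $L^2(\mathbb F_q^*)$. It carries $\Pi$ into the operator $C_n$ of the finite model.

Suppose $\gamma>0$. Fix a finite $\gamma_0$ with $0<\gamma_0<\gamma$, and define $g$, $\Sigma$, $L$ and $N$ as in the last proof, with $\gamma_0$ in place of $\gamma$. For large $n$ we have $q>N$. Dirichlet's principle, applied to the $q$ vectors $(\chi(\xi b_ju^k))_{k\in\Sigma,\,j\le n}$ with $\xi\in\mathbb F_q$, gives a $\xi\ne0$ such that (14) holds with $I=\{\xi\}$.

The derivation of (15) is unchanged, so $\lambda\ge\Lambda(\gamma_0)-2\varepsilon$ for every choice of the maps. If $\gamma=0$, we use instead that $\operatorname{tr}\Pi\ge-1$, so that $\lambda\ge-1/(q-1)$. In all cases

$$\liminf_{n\to\infty}\ \min_{X_1,\dots,X_n}\lambda\ge\Lambda(\gamma). \tag{16}$$

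Now let the maps be random. We claim that

$$\limsup_{n\to\infty}\mathbf E\|\Pi\|\le\Lambda(\gamma). \tag{17}$$

This is trivial for $\gamma=\infty$. Otherwise fix $\gamma_1>\gamma$ and $\varepsilon>0$. If $\log q\ge n^3$, part (i) of the Proposition gives $\mathbf E\|C_n\|\le\Lambda(\gamma_1)+\varepsilon+e^{-n^2}$ for large $n$.

If $\log q<n^3$, put $m=\lfloor(\log q)^{1/4}\rfloor$, which tends to infinity. Then (4) holds with $t=q$ and with $\gamma_1$ in place of $\gamma$. Splitting the sample into blocks of size $m$ gives

$$\mathbf E\|C_n\|\le\mathbf E\|C_m\|+m/n\le\Lambda(\gamma_1)+\varepsilon+e^{-m^2}+n^{-1/4}.$$

Letting $\varepsilon\downarrow0$ and $\gamma_1\downarrow\gamma$ proves (17).

Since $\lambda\le\|\Pi\|$, the deterministic bound (16) and the bound in mean (17) together give all the assertions of the theorem. ∎
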